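# Latent Group Structures in Panel Data with Changing Membership

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies linear panels with $K$ latent slope groups in which each individual may change group repeatedly, at its own unknown dates. Neither the switching nor the errors follow a parametric model. We assume bounded, strictly exogenous regressors that satisfy a rank condition, martingale difference errors with four moments, separated groups of non-negligible size, and a number of periods $T$ above a fixed constant. We turn the multiplicative penalty of the classifier-Lasso into exact moment conditions. The resulting pooled GMM estimator classifies no observation and dates no switch. Under exogenous switching its error is of order $(NT)^{-1/2}$ plus the frequency of short spells, however many switches occur. With $p$ regressors in general position, spells of $2K+3p+4$ periods suffice for root-$NT$ estimation, whereas spells of $2K-2$ periods can leave the slopes unidentified. If the switching probability per period is at most $\varepsilon$ and $N$ is large, the minimax rate is $(NT)^{-1/2}+\varepsilon^2$ under exogenous switching and $(NT)^{-1/2}+\varepsilon$ when past shocks may trigger switches. Under exogenous switching, with $N,T\to\infty$ and regressors free of low-frequency variation, the oracle property is uniformly attainable if and only if $NT\varepsilon^4\to0$.

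**JEL Classification:** C14, C23, C38

**Key Words:** Classifier-Lasso; Identification; Latent groups; Minimax rate; Oracle property; Regime switching; Structural breaks

## 1 Introduction

Latent group models allow slopes to differ across individuals while keeping the precision that comes from pooling. Su, Shi, and Phillips (2016, hereafter SSP) estimate such models by the classifier-Lasso (C-Lasso), which adds the penalty $\sum_i\prod_k\|\beta_i-\alpha_k\|$ to a least squares or GMM criterion. They show that the least squares version has the oracle property: it is asymptotically equivalent to an estimator that knows the groups. Lin and Ng (2012) and Bonhomme and Manresa (2015) develop related methods based on K-means.

This theory takes membership to be permanent, an assumption that sits uneasily with its leading applications. Countries move between income classes (Quah, 1993), and firms and households enter and leave spells of financial constraint. There is no reason for these moves to happen at a common date.

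The usual argument cannot simply be extended to such moves. It first shows that every individual is classified correctly and then treats the groups as known. But a break of fixed size in a single series can be dated only up to an error of order $O_P(1)$ (Bai, 1997). With individual switching dates, misclassified observations therefore accumulate in proportion to the number of switches. The question is how much this must cost in estimating the slopes.

Existing approaches to change over time fall into two categories. The first makes the dates common to many individuals, so that the cross section locates them. Okui and Wang (2021) allow breaks in the group coefficients while membership stays fixed. Lumsdaine, Okui, and Wang (2023) and Wang, Phillips, and Su (2024) allow membership to change at common break dates. Dzemski and Okui (2021) show that some misclassification is compatible with the oracle rate when membership is permanent.

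The second category models the switching, usually as a hidden Markov chain (Hamilton, 1989). Its nonparametric versions use the Markov property together with an outcome distribution that is fixed within each state (Allman, Matias, and Rhodes, 2009; Bonhomme, Jochmans, and Robin, 2016; Gassiat, Cleynen, and Robin, 2016). Gassiat and Rousseau (2016) dispense with the Markov property but keep identically distributed errors.

The present paper uses neither common dates nor a switching model, and the error distribution may differ across individuals and dates. We assume bounded, strictly exogenous regressors with enough variation, and martingale difference errors with four moments. The number of groups is fixed, and the groups are separated and of non-negligible size. The panel length must exceed a constant, which is $6K+9p+9$ for $p$ regressors in general position. We obtain four results.

First, under exogenous switching only short spells matter. A pooled GMM estimator has error of order $(NT)^{-1/2}$ plus the frequency of spells shorter than a constant $L_0$. The bound holds for every $N$ and does not involve the number of switches. Given an upper bound on $K$, the same moments determine $K$ when short spells are rare.

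Second, the required spell length is $2K+O(p)$. For regressors in general position, $L_0=2K+3p+4$. If spells may last only $2K-2$ periods, the slopes can be unidentified even when the possible switching dates are known.

Third, we find the minimax rate in large cross sections when the switching probability per period is at most $\varepsilon$. It is $(NT)^{-1/2}+\varepsilon^2$ under exogenous switching, so the first-order effect of misdating can be removed completely. If past shocks may trigger switches, that effect cannot be removed, and the rate is $(NT)^{-1/2}+\varepsilon$. One estimator attains both rates without knowledge of $\varepsilon$.

Fourth, we find the exact boundary of the oracle property under exogenous switching. Suppose $N,T\to\infty$ and the regressors have no low-frequency variation. Then some estimator is uniformly equivalent to the oracle that knows every membership at every date if and only if $NT\varepsilon^4\to0$. When $N=T$, this allows each individual $o(\sqrt T)$ switches on average.

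The method starts from the observation that SSP's penalty vanishes whenever any one of its factors does. We evaluate products of this kind on separate stretches of time, arranged so that one factor has mean zero wherever a single switch falls. An additional statistic, whose mean is nonnegative for all coefficient values, gives global identification.

Several ingredients are borrowed. Products over regimes appear in the identification of noiseless switched systems (Vidal, Soatto, Ma, and Sastry, 2003) and in clustering (Paul, Terré, and Fety, 2007). Moment methods for mixtures and the threshold $2K-1$ are classical (Teicher, 1963; Blischke, 1964; Lindsay, 1989). Blischke also noted that such methods become efficient as the number of trials grows. Our leave-out products follow Kline, Saggio, and Sølvsten (2020) and Anatolyev and Sølvsten (2023). Hao, Niu, and Xiao (2023) use a minimum segment length to estimate a variance without bias and without locating change points.

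Section 2 develops the estimators, Section 3 establishes their optimality, and Section 4 concludes. Proofs are in Appendices A and B.

NOTATION. We write $n=NT$. The Euclidean norm is $\|\cdot\|$ and the smallest eigenvalue is $\lambda_{\min}$. For two lists of $K$ vectors, $\rho(a,\alpha)=\min_\pi\max_k\|a_{\pi(k)}-\alpha_k\|$, where $\pi$ ranges over permutations. Positive constants $c$ and $C$ may change from line to line. They depend only on $K$, $p$ and the constants $r,\kappa,\underline c,\bar c$ introduced below. The symbol $\asymp$ denotes equality up to such constants.

## 2 Estimation with Changing Membership

We take $K$ as known until Section 2.5.

### 2.1 Panel Structure Models with Switching

For $i=1,\dots,N$ and $t=1,\dots,T$, let

$$y_{it}=\mu_{it}+x_{it}'\alpha^0_{g_{it}}+u_{it},\qquad g_{it}\in\{1,\dots,K\},\tag{2.1}$$

where $x_{it}$ is $p\times1$. Individual $i$ *switches* at $\tau$ if $g_{i\tau}\ne g_{i,\tau-1}$. An interval contains this switch if it contains both $\tau-1$ and $\tau$. A *spell* is a maximal run of dates in one group, and it is *complete* if it lies between two switches. The intercept $\mu_{it}$ is constant within spells and may change at a switch. Without switches, (2.1) is SSP's fixed effects model.

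Two frequencies describe the membership paths:

$$\varphi=\frac{\#\{\text{switches}\}}{n},\qquad \eta_L=\frac{\#\{\text{complete spells shorter than }L\}}{n}.$$

In this section $x_{it}$, $\mu_{it}$ and $g_{it}$ are nonrandom or, equivalently, conditioned upon. They may be related to one another in any way. Write $z_{it}=(1,x_{it}')'$, and let $\theta=(\mu,\beta')'$ denote a generic coefficient vector.

### 2.2 Multiplicative Moment Conditions

We first estimate polynomials in $\theta$ without bias. Fix a small $\kappa>0$, drop the index $i$, and put $S(J)=\sum_{t\in J}z_tz_t'$. An interval $I$ is *$d$-regular* if $\lambda_{\min}(S(J))\ge\kappa|I|$ for every $J$ obtained from $I$ by deleting fewer than $d$ dates. On such an interval, for $e\le d$ and coordinates $j_1\le\dots\le j_e$, define

$$[\theta_{j_1}\cdots\theta_{j_e}]_I=\sum_{t_1,\dots,t_e\in I\text{ distinct}}\ \prod_{\nu=1}^e\big\{S(I\setminus\{t_1,\dots,t_{\nu-1}\})^{-1}z_{t_\nu}\big\}_{j_\nu}\,y_{t_\nu}.\tag{2.2}$$

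Set $[1]_I=1$ and extend linearly, coordinate by coordinate, to polynomials $f$ of degree at most $d$. Thus $[\theta]_I$ is least squares on $I$. Lemma A.1 shows that $[f]_I$ has mean $f(\theta)$ if the coefficient equals $\theta$ throughout $I$. For a polynomial in two arguments $(\theta^-,\theta^+)$, the notation $[\,\cdot\,]_{I^-,I^+}$ applies (2.2) on $I^-$ to the first argument and on $I^+$ to the second.

Next fix an integer $r\ge1$ and put

$$m=r(p+1),\quad h=r(K+p),\quad H=r(2K+p+2),\quad L_0=H+2m,\quad W=2h+m+2L_0.$$

A *window* is a set of $W$ consecutive dates of one individual, so there are $M=N(T-W+1)$ windows. Each consists of a *core* with a margin of $L_0$ dates on either side. The core is made up of three adjacent intervals $I_1,I_2,I_3$ of lengths $h,m,h$. The *middle date* is the first date of $I_2$.

A window is *regular* if all its subintervals of lengths $m$, $h$ and $H$ are $1$-, $K$- and $(2K+2)$-regular, respectively. It is *clean* if any two switches that it contains are at least $L_0$ dates apart. Regularity is observable, but cleanliness is not.

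For candidate slopes $a=(a_1,\dots,a_K)$, define

$$F_a(\beta)=\bigotimes_{k}(\beta-a_k),\qquad \Pi_a(\beta)=\prod_k\|\beta-a_k\|^2,\qquad \ell_k(\beta;a)=\prod_{l\ne k}(a_k-a_l)'(\beta-a_l).$$

The function $\Pi_a=\|F_a\|^2$ is the square of one term of the C-Lasso penalty. At $a=\alpha^0$, the polynomial $\ell_k$ vanishes at every group slope except the $k$th. The first two statistics of a regular window are

$$A(a)=[F_a]_{I_1}'[F_a]_{I_3},\qquad U_k(a)=[\ell_k]_{I_1}\,[\beta-a_k]_{I_2}\,[\ell_k]_{I_3}.\tag{2.3}$$

On a clean window, both have mean zero at $a=\alpha^0$. At other values of $a$, however, windows with a switch can contribute with either sign and cancel the rest. A third statistic controls these contributions.

Let $(s,t)$ range over pairs of dates with $0<t-s\le m$ that lie in the core or within $m$ dates of it. For each pair, let $J^-$ be the $m$ dates before $s$ and $I^-$ the $H$ dates before $J^-$. Likewise, let $J^+$ be the $m$ dates after $t$ and $I^+$ the $H$ dates after $J^+$. With $\delta=\theta^+-\theta^-$ and $f$ of degree at most $2K$, put

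$$D(f)=\sum_{(s,t)}\big([z_s'\theta]_{J^+}-y_s\big)\big(y_t-[z_t'\theta]_{J^-}\big)\Big[(z_s'\delta)(z_t'\delta)\{f(\beta^-)+f(\beta^+)\}\Big]_{I^-,I^+}.\tag{2.4}$$

On a clean window, a term of (2.4) has mean zero unless a switch separates $s$ from $t$. In that case its mean is $(z_s'\delta)^2(z_t'\delta)^2\{f(\beta^-)+f(\beta^+)\}$.

Let $\psi(a)$ stack $A(a)$, $D(\Pi_a)$ and, for each $k$, the vectors $U_k(a)$ and $D(\ell_k^2\cdot(\beta-a_k))$. Set $\psi=0$ on irregular windows. Let $G(a)$ be the average of $\psi(a)$ over all $M$ windows. The estimator is

$$\tilde\alpha\in\arg\min_{a\in\mathcal A^K}\|G(a)\|,\qquad \mathcal A=\{\beta:\|\beta\|\le2\bar c\}.\tag{2.5}$$

The squared criterion is a polynomial in $Kp$ variables and is invariant to relabeling the groups.

### 2.3 Rate of Convergence and Inference

ASSUMPTION A1. *The error series are independent across $i$. Almost surely, $E(u_{it}\mid u_{i,t-1},\dots,u_{i1})=0$ and $E(u_{it}^4\mid u_{i,t-1},\dots,u_{i1})\le\bar c$.*

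ASSUMPTION A2. (i) *$\|x_{it}\|$, $|\mu_{it}|$ and $\|\alpha_k^0\|$ are at most $\bar c$, and $\|\alpha^0_k-\alpha^0_l\|\ge\underline c>0$ for $k\ne l$.*

(ii) *$T\ge W$. For each $k$, at least $\underline cM$ windows are regular and have their middle date in group $k$.*

Assumption A1 permits heteroskedasticity and skewness that vary with the individual, the date and the past. Assumption A2(ii) combines a rank condition with a lower bound on group size, and it concerns only a fraction of the windows.

We say that the regressors are in *general position* when A2(ii) holds with $r=1$. This asks that certain sets of $p+1$ vectors $z_{it}$ be well conditioned, as is natural for continuous regressors. In that case $L_0=2K+3p+4$ and $W=6K+9p+9$. Larger values of $r$ accommodate discrete regressors.

For inference, stack $a$ as a vector and write $G=N^{-1}\sum_iG_i$, where $G_i$ averages over the windows of individual $i$. Let $\mathsf J$ be the Jacobian of $EG$ at $\alpha^0$, and let $B=(\mathsf J'\mathsf J)^{-1}\mathsf J'$. Define $\hat B$ in the same way from the Jacobian $\hat{\mathsf J}$ of $G$ at $\tilde\alpha$. For a fixed vector $v$, put

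$$\sigma_v^2=\mathrm{Var}\big(v'BG(\alpha^0)\big),\qquad \hat\sigma_v^2=N^{-2}\sum_i\big(v'\hat BG_i(\tilde\alpha)\big)^2.$$

**Theorem 2.1** *Suppose that Assumptions A1–A2 hold. Then*

*(i) $E\,\rho(\tilde\alpha,\alpha^0)^2\le C\big(n^{-1}+\eta_{L_0}^2\big)$;*

*(ii) if $N\to\infty$, $\sqrt n\,\eta_{L_0}\to0$ and $\liminf n\sigma_v^2>0$, then after relabeling $v'(\tilde\alpha-\alpha^0)/\hat\sigma_v\xrightarrow{D}N(0,1)$.*

REMARK 1. The switching frequency $\varphi$ does not enter. Every individual may switch every $L_0$ periods, and the first and last spells may be arbitrarily short. Both parts allow fixed $T$. Part (i) also allows $N=1$, in which case it concerns a single regression with unmodeled regime changes.

### 2.4 The Oracle Property

Let $\ddot x_{it}$ be $x_{it}$ minus its mean over the spell containing $t$. An oracle that knows all the $g_{it}$ computes

$$\bar\alpha_k=\Big(\sum_{(i,t):g_{it}=k}\ddot x_{it}\ddot x_{it}'\Big)^{+}\sum_{(i,t):g_{it}=k}\ddot x_{it}y_{it},$$

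where $^+$ denotes the Moore–Penrose inverse. Without switches, this is SSP's oracle estimator.

To mimic it, divide the dates into consecutive blocks $B_1,\dots,B_{\lfloor T/b\rfloor}$ of length $b$. Let $\bar x_{ij}$ be the mean of $x_{it}$ on $B_j$ and $\bar x_i$ its mean over all dates. For $t\in B_j$ put $\tilde x_{it}=x_{it}-\bar x_{ij}$, and let $Q_{ij}=\sum_{t\in B_j}\tilde x_{it}\tilde x_{it}'$.

The *triple* $(i,j)$ consists of the blocks $B_{j-1},B_j,B_{j+1}$ of individual $i$. It is regular if all three blocks are $K$-regular. Summing over regular triples, define

$$w_{ijk}(a)=[\ell_k(\cdot;a)]_{B_{j-1}}[\ell_k(\cdot;a)]_{B_{j+1}},\qquad \hat\alpha_k=\Big(\sum_{i,j}w_{ijk}(\tilde\alpha)Q_{ij}\Big)^{+}\sum_{i,j}w_{ijk}(\tilde\alpha)\sum_{t\in B_j}\tilde x_{it}y_{it}.\tag{2.6}$$

This is a within-group regression with signed weights in place of estimated memberships. The weight of each block is computed from its two neighbors.

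ASSUMPTION A3. (i) *$b\to\infty$ and $b/T\to0$.*

(ii) *The fraction of blocks that are not $K$-regular tends to zero.*

(iii) *$n^{-1}\sum_{i,j}b\,\|\bar x_{ij}-\bar x_i\|^2\to0$.*

Part (iii) is what we mean by the absence of low-frequency variation. It ensures that demeaning by block discards a negligible part of the information.

**Theorem 2.2** *Suppose that Assumptions A1–A3 hold, $b\varphi\to0$ and $\sqrt n\,b\,\eta_{3b}\to0$. Then $\sqrt n\,\rho(\hat\alpha,\bar\alpha)\xrightarrow{P}0$.*

REMARK 2. Suppose that $T$ and the length of the shortest complete spell both diverge, however slowly. Then the conditions on $\varphi$ and $\eta_{3b}$ hold for $b$ growing slowly enough, whatever the size of $N$.

### 2.5 Determination of the Number of Groups

Suppose only that $K\le\bar K$ for a known $\bar K$. Build the windows with $\bar K$ in place of $K$, so that $L_0$, $W$ and the constants now depend on $\bar K$. Let $q(K')$ be the minimum in (2.5) over lists of $K'$ slopes. Define $\hat K$ as the smallest $K'\le\bar K$ with $q(K')\le c_n$, and set $\hat K=\bar K$ if there is none.

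**Theorem 2.3** *Suppose that Assumptions A1–A2 hold for these windows, $c_n\to0$ and $(n^{-1/2}+\eta_{L_0})/c_n\to0$. Then $P(\hat K=K)\to1$.*

## 3 The Cost of Changing Membership

This section lets membership be random and asks what any estimator can achieve.

### 3.1 Three Classes of Switching Processes

ASSUMPTION B1. (i) *$K\ge2$ and $T\ge W$. The regressors are nonrandom, and at least $\underline cM$ windows are regular.*

(ii) *Individuals are independent, Assumption A2(i) holds, and $P(g_{it}=k)\ge\underline c$ for all $i,t,k$.*

(iii) *$\bar c\ge81$ and $\underline c\le4^{-K}/\bar c$.*

Part (iii) only ensures that the classes below contain the examples used for the lower bounds. Fix the regressors, and let $\mathcal H_{it}$ be generated by $(g_{is},\mu_{is},u_{is})_{s\le t}$. Consider the following conditions.

- (E) *Exogenous switching.* The moment conditions in A1 hold conditionally on the whole path $(g_{it},\mu_{it})_{t\le T}$.
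- (F) *Feedback allowed.* They hold conditionally on $\mathcal H_{i,t-1}$ and $(g_{it},\mu_{it})$.
- (H) *Bounded hazard.* $P(g_{it}\ne g_{i,t-1}\mid\mathcal H_{i,t-1})\le\varepsilon$ almost surely, for all $i$ and $t$.

Among the structures satisfying B1, let $\mathcal E_\varepsilon$ be those with (E) and (H), and let $\mathcal F_\varepsilon$ be those with (F) and (H). Let $\mathcal S_L$ be those with (E) in which every complete spell lasts at least $L$ periods.

Since (E) implies (F), we have $\mathcal E_\varepsilon\subset\mathcal F_\varepsilon$. These two classes impose no minimum spell length. They allow duration dependence and switching probabilities that vary across individuals and dates.

### 3.2 Minimax Rates

For a class $\mathcal P$, let $R(\mathcal P)$ be the infimum of all $\delta$ for which some estimator $\check\alpha$ satisfies

$$\sup_{P\in\mathcal P}P\big(\rho(\check\alpha,\alpha^0)>\delta\big)\le1/4.$$

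**Theorem 3.1** *Suppose that Assumption B1 holds. There is a constant $N_0$ such that, for all $N\ge N_0$, $T\ge W$ and $\varepsilon\in[0,1]$,*

*(i) $R(\mathcal E_\varepsilon)\asymp n^{-1/2}+\varepsilon^2$;*

*(ii) $R(\mathcal F_\varepsilon)\asymp n^{-1/2}+\varepsilon$;*

*(iii) $R(\mathcal S_L)\asymp n^{-1/2}$ if $L\ge L_0$, and $R(\mathcal S_L)\ge c$ if $L\le2K-2$.*

*The estimator $\tilde\alpha$ attains all three upper bounds.*

REMARK 3. The terms $\varepsilon^2$ and $\varepsilon$ are failures of identification, so no sample size removes them. The first arises because a spell of one period can be absorbed into the error, and a hazard of $\varepsilon$ permits such spells with frequency of order $\varepsilon^2$. The second arises because, under feedback, a switch today cannot be distinguished from a shock today that causes a switch tomorrow.

### 3.3 The Boundary of the Oracle Property

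**Theorem 3.2** *Suppose that Assumption B1 holds, $N,T\to\infty$, and the regressors satisfy A3(ii)–(iii) for every $b$ satisfying A3(i). Let $\varepsilon=\varepsilon_n\in[0,1]$. There is an estimator $\check\alpha$ with*

$$\sup_{P\in\mathcal E_\varepsilon}P\big(\sqrt n\,\rho(\check\alpha,\bar\alpha)>\delta\big)\to0\quad\text{for every }\delta>0$$

*if and only if $NT\varepsilon^4\to0$. In that case $\hat\alpha$ has this property for every $b$ with $b\to\infty$, $b/T\to0$ and $\sqrt n\,b^2\varepsilon^2\to0$.*

REMARK 4. For small $\kappa$, the conditions on the regressors hold with $r=1$ if, for example, $x_{it}$ cycles through $H$ points of which any $p+1$ are affinely independent. Unlike $\tilde\alpha$, the estimator $\hat\alpha$ needs a tuning parameter whose admissible range depends on $\varepsilon$.

REMARK 5. Let $N=T$. Under exogenous switching, the oracle property is attainable with $o(\sqrt T)$ switches per individual. Under feedback, Theorem 3.1(ii) shows that even the oracle rate requires $T\varepsilon=O(1)$.

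## 4 Conclusion

In the model studied here, permanent membership is not needed for root-$NT$ estimation of latent group slopes or for the oracle property. When switching is exogenous, the only obstacle to root-$NT$ estimation is the presence of spells too short to be distinguished from noise. When switching responds to shocks, each switch has a first-order cost.

The analysis does not cover lagged dependent variables, endogenous regressors or serially correlated errors, all of which SSP allow under permanent membership. It determines the critical spell length only up to an additive term of order $p$. We have not studied finite-sample performance.

## APPENDIX

## A Proofs of the Results in Section 2

We write $\alpha$ for $\alpha^0$. Call $P$ *multi-affine* if $P=\sum_Ec_E\prod_{\nu\in E}u_\nu$, where the $E$ are sets of distinct indices $\nu=(i,t)$ and the $c_E$ are nonrandom. Put $P^\circ=c_\emptyset$ and $|P|^2=\sum_{E\ne\emptyset}c_E^2$. Vectors and matrices are treated entry by entry.

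We use two elementary facts. If $P_1$ and $P_2$ involve disjoint sets of errors, then

$$(P_1P_2)^\circ=P_1^\circ P_2^\circ,\qquad |P_1P_2|^2=|P_1|^2|P_2|^2+|P_1|^2(P_2^\circ)^2+(P_1^\circ)^2|P_2|^2.\tag{A.1}$$

If each error appears in at most $j_0$ of $P_1,P_2,\dots$, then the Cauchy–Schwarz inequality gives

$$\Big|\sum_jP_j\Big|^2\le j_0\sum_j|P_j|^2.\tag{A.2}$$

**Lemma A.1** *Suppose that A1 and A2(i) hold.*

*(i) If $P$ is multi-affine of bounded degree, then $EP=P^\circ$ and $E(P-P^\circ)^4\le C|P|^4$.*

*(ii) Let $I$ be $d$-regular with $d\le2K+2$, and let $f$ have degree at most $d$ and bounded coefficients. Then $[f]_I$ is multi-affine, $[f]_I^\circ$ is bounded, and $|[f]_I|^2\le C/|I|$. If the coefficient equals $\theta$ throughout $I$, then $[f]_I^\circ=f(\theta)$.*

**Proof.** (i) In lexicographic order, the $u_\nu$ are martingale differences with bounded conditional fourth moments. Collect terms by their last index to write $P-P^\circ=\sum_\nu u_\nu P_\nu$. Each $P_\nu$ involves only earlier errors and has lower degree than $P$. Hence $EP=P^\circ$.

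For martingale differences $X_\nu$, Burkholder's inequality gives $E(\sum X_\nu)^4\le CE(\sum X_\nu^2)^2$ (Hall and Heyde, 1980, Theorem 2.10). Together with Minkowski's inequality, this yields

$$\|P-P^\circ\|_{L^4}^2\le C\sum_\nu\|P_\nu\|_{L^4}^2.$$

Since $\sum_\nu\{(P_\nu^\circ)^2+|P_\nu|^2\}=|P|^2$, induction on the degree proves the claim.

(ii) Each product of $e$ outcomes in (2.2) involves distinct dates and has a coefficient of order $|I|^{-e}$. Write each outcome as its bounded mean plus its error. The coefficient of $\prod_{\nu\in E}u_\nu$ is then $O(|I|^{-|E|})$. There are at most $|I|^j$ sets $E$ of size $j$, which gives both bounds.

Finally, set $y_t=z_t'\theta$ in (2.2). The sum over $t_e$ equals $\theta_{j_e}$. Summing next over $t_{e-1},\dots,t_1$ gives the monomial. ∎

In (2.3) and in each term of (2.4), the factors use disjoint dates. The mean of each product is therefore the product of the means. A bar denotes the mean of a window statistic.

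**Lemma A.2** *Suppose that A1 and A2(i) hold. The core of a clean regular window contains at most one switch. For such a window, uniformly in $a\in\mathcal A^K$:*

*(i) If the core lies in group $l$, then $\bar A(a)=\Pi_a(\alpha_l)$ and $\bar U_k(a)=\ell_k(\alpha_l;a)^2(\alpha_l-a_k)$.*

*(ii) If the core contains a switch between groups $l$ and $l'$, then*

$$|\bar A(a)|\le C\{\Pi_a(\alpha_l)^{1/2}+\Pi_a(\alpha_{l'})^{1/2}\},\qquad\|\bar U_k(a)\|\le C\{\|a_l-\alpha_l\|+\|a_{l'}-\alpha_{l'}\|\}.$$

*(iii) $\bar D(f)=\sum_k\gamma_kf(\alpha_k)$, where the weights $\gamma_k\in[0,C]$ do not depend on $f$. If the core contains a switch into or out of group $k$, then $\gamma_k\ge c$.*

**Proof.** The core has $2h+m<L_0$ dates, so it contains at most one switch. Part (i) follows from Lemma A.1.

(ii) At least one of $I_1$ and $I_3$ lies in a single group $j\in\{l,l'\}$. The corresponding factor of $\bar A$ has norm $\Pi_a(\alpha_j)^{1/2}$, and the other factor is bounded.

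For $\bar U_k$, note that if $j\ne k$ then $\ell_k(\alpha_j;a)$ has the factor $(a_k-a_j)'(\alpha_j-a_j)$. There are three cases.

- If $I_2\cup I_3$ lies in one group $j$, then either $j=k$ and the middle factor of $\bar U_k$ is $\alpha_j-a_j$, or $j\ne k$ and the last factor is $\ell_k(\alpha_j;a)$.
- If $I_1\cup I_2$ lies in one group, the argument is symmetric.
- Otherwise the switch is inside $I_2$. Then $I_1$ and $I_3$ lie in different groups, and one of these is some $j\ne k$.

In each case one factor is $O(\|a_j-\alpha_j\|)$ and the others are bounded.

(iii) Fix $(s,t)$, and suppose first that there is no switch at any $\tau\in(s,t]$. Switches in both $(s-m,s]$ and $(t,t+m]$ would be fewer than $3m\le L_0$ dates apart. Hence $J^-$ or $J^+$ lies in the spell containing $s$ and $t$. One of the first two factors in (2.4) then has mean zero.

Suppose next that there is a switch at $\tau\in(s,t]$. The interval from the start of $I^-$ to $\tau-1$ has at most $H+2m=L_0$ dates. So does the interval from $\tau$ to the end of $I^+$. By cleanliness, neither contains a switch. Let $\theta^-$ and $\theta^+$ be the coefficients on these two intervals. The first two factors have means $z_s'\delta$ and $z_t'\delta$, so the term has mean

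$$(z_s'\delta)^2(z_t'\delta)^2\{f(\beta^-)+f(\beta^+)\}.$$

Summing over the pairs gives the stated form.

For the lower bound, let the switch at $\tau$ be in the core. Call a date $t$ *active* if $(z_t'\delta)^2\ge\kappa\|\delta\|^2$. By $1$-regularity, any $m$ consecutive dates of the window include an active one. Let $s$ be the last active date before $\tau$, and let $t$ be the first active date at or after $\tau$. No date between them is active, so $t-s\le m$, and the pair appears in (2.4). Its weight is at least $\kappa^2\|\delta\|^4\ge\kappa^2\underline c^4$. ∎

**Lemma A.3** *Suppose that A1 and A2(i) hold. Consider a collection of at most $M$ clean regular windows. Suppose that for each $k$ at least $c_0M$ of them have their middle date in group $k$. Let $G^c(a)$ be $M^{-1}$ times the sum of their means $\bar\psi(a)$. Then $G^c(\alpha)=0$, and*

$$\|G^c(a)\|\ge c\,\rho(a,\alpha)\quad\text{for all }a\in\mathcal A^K,$$

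*where $c$ also depends on $c_0$.*

**Proof.** That $G^c(\alpha)=0$ is immediate from Lemma A.2. We prove the inequality in two steps.

*Step 1: away from $\alpha$.* A window whose middle date is in group $k$ satisfies

$$\Pi_a(\alpha_k)\le\bar A(a)+C\bar D(\Pi_a)^{1/2}.$$

If its core has no switch, this follows from Lemma A.2(i) and $\bar D(\Pi_a)\ge0$. Otherwise it follows from parts (ii) and (iii) and the boundedness of $\Pi_a$. Averaging over windows and applying Jensen's inequality gives

$$c_0\max_k\Pi_a(\alpha_k)\le\|G^c(a)\|+C\|G^c(a)\|^{1/2}.\tag{A.3}$$

Fix $\delta_0\in(0,\underline c/2)$. If every $\alpha_k$ is within $\delta_0$ of some $a_j$, these $a_j$ are distinct, and so $\rho(a,\alpha)\le\delta_0$. Hence $\rho(a,\alpha)>\delta_0$ implies $\max_k\Pi_a(\alpha_k)\ge\delta_0^{2K}$. By (A.3), $\|G^c(a)\|$ is then bounded away from zero. Since $\rho$ is bounded, the claim holds on this region.

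*Step 2: near $\alpha$.* Relabel $a$ to match $\alpha$. Put $e=a-\alpha$ and $\omega_k=\ell_k(\alpha_k;\alpha)\ge\underline c^{2K-2}$. Then

$$\ell_k(\alpha_l;a)^2(\alpha_l-a_k)=-\mathbf 1\{l=k\}\,\omega_k^2e_k+O(\|e\|^2).\tag{A.4}$$

Let $\pi_kM$ be the number of windows whose core lies in group $k$. Let $\chi_kM$ be the number whose core contains a switch involving $k$. Then $\pi_k+\chi_k\ge c_0$.

By (A.4) and Lemma A.2(iii), the component of $G^c$ corresponding to $D(\ell_k^2\cdot(\beta-a_k))$ equals $-\bar\gamma_k\omega_k^2e_k+O(\|e\|^2)$, where $\bar\gamma_k\ge c\chi_k$. Therefore

$$\chi_k\|e_k\|\le C\|G^c(a)\|+C\|e\|^2.$$

By (A.4) and Lemma A.2(i)–(ii), the component corresponding to $U_k$ gives

$$\pi_k\|e_k\|\le C\|G^c(a)\|+C\sum_l\chi_l\|e_l\|+C\|e\|^2.$$

Together these yield $\|e\|\le C\|G^c(a)\|+C\|e\|^2$. Choosing $\delta_0$ small enough completes the proof. ∎

**Proof of Theorem 2.1.** Write $\eta=\eta_{L_0}$.

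(i) Each window that is not clean contains a complete spell shorter than $L_0$, and each such spell lies in at most $W$ windows. Since $M\ge n/W$, the fraction of windows that are not clean is at most $W^2\eta$. If $W^2\eta>\underline c/2$, the claim is trivial because $\rho$ is bounded. Otherwise Lemma A.3 applies to the clean regular windows with $c_0=\underline c/2$.

The function $G(a)$ is a polynomial of fixed degree in $a$. Each of its coefficients is an average of $M$ multi-affine terms $P$ with bounded $P^\circ$ and $|P|$. Each error appears in at most $W$ of these terms. By (A.2) and Lemma A.1, every coefficient has variance at most $C/n$. The coefficients of $EG-G^c$ are $O(\eta)$. Hence

$$Z:=\sup_{a\in\mathcal A^K}\|G(a)-G^c(a)\|\quad\text{satisfies}\quad EZ^2\le C(n^{-1}+\eta^2).\tag{A.5}$$

The claim now follows from

$$c\,\rho(\tilde\alpha,\alpha)\le\|G^c(\tilde\alpha)\|\le\|G(\tilde\alpha)\|+Z\le\|G(\alpha)\|+Z\le2Z.\tag{A.6}$$

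(ii) By Lemma A.3, the singular values of the Jacobian of $G^c$ at $\alpha$ are bounded away from zero. The same holds for $\mathsf J$ for large $n$, since the two Jacobians differ by $O(\eta)$.

By part (i), $e=\tilde\alpha-\alpha=O_P(n^{-1/2})$. With probability approaching one, $\tilde\alpha$ is therefore interior and $\hat{\mathsf J}'G(\tilde\alpha)=0$. The bounds on the coefficients of $G$ give

$$\hat{\mathsf J}=\mathsf J+O_P(n^{-1/2}),\qquad G(\tilde\alpha)=G(\alpha)+\mathsf Je+O_P(n^{-1}),\qquad G(\alpha)=O_P(n^{-1/2}).$$

Hence $e=-BG(\alpha)+O_P(n^{-1})$.

The vectors $V_i=\sqrt T\{G_i(\alpha)-EG_i(\alpha)\}$ are independent. They have bounded fourth moments by (A.2) and Lemma A.1. Also $\|EG_i(\alpha)\|\le C\eta_{(i)}$, where $\eta_{(i)}$ is the number of short spells of individual $i$ divided by $T$. The average of the $\eta_{(i)}$ is $\eta=o(n^{-1/2})$. Lyapunov's theorem gives $v'e/\sigma_v\xrightarrow{D}N(0,1)$.

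For the variance estimator,

$$\frac1N\sum_i\|\sqrt T\,G_i(\tilde\alpha)-V_i\|^2\le\frac{CT}{N}\sum_i\eta_{(i)}^2+O_P(T\|e\|^2)\le Cn\eta^2+O_P(N^{-1})=o_P(1).$$

Chebyshev's inequality applied to $N^{-1}\sum_iV_iV_i'$ then gives $n(\hat\sigma_v^2-\sigma_v^2)=o_P(1)$. ∎

**Proof of Theorem 2.2.** Eventually $\eta_{L_0}\le\eta_{3b}$. After relabeling, Theorem 2.1 gives $e=\tilde\alpha-\alpha=O_P(n^{-1/2})$. Fix $k$, write $w_{ij}=w_{ijk}$, and put

$$Y_{ij}=\sum_{t\in B_j}\tilde x_{it}(y_{it}-x_{it}'\alpha_k),\qquad \hat S(a)=\frac1n\sum w_{ij}(a)Y_{ij},\qquad\hat\Gamma(a)=\frac1n\sum w_{ij}(a)Q_{ij}.$$

Then $\hat\alpha_k-\alpha_k=\hat\Gamma(\tilde\alpha)^{-1}\hat S(\tilde\alpha)$ whenever the inverse exists. Let $\mathcal T$ be the set of regular triples that lie entirely in group $k$, and put

$$S^*=\frac1n\sum_{\mathcal T}Y_{ij},\qquad\Gamma^*=\frac1n\sum_{\mathcal T}Q_{ij}.$$

There are at most $n/b$ triples. At most $3\varphi n$ of them contain a switch, and at most $3\eta_{3b}n$ contain more than one. Each error appears in at most three triples.

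*Step 1: replacing $\tilde\alpha$ by $\alpha$.* Each factor $P$ of $w_{ij}$ has $P^\circ=O(1)$ and $|P|^2=O(1/b)$. Moreover $Y_{ij}^\circ=O(b)$, $|Y_{ij}|^2=O(b)$ and $Q_{ij}=O(b)$. By (A.1),

$$|w_{ij}Y_{ij}|^2+|w_{ij}Q_{ij}|^2=O(b),\tag{A.7}$$

and the same bound holds for each coefficient of these polynomials in $a$. By (A.2), every coefficient of $\hat S(\cdot)$ and $\hat\Gamma(\cdot)$ has variance $O(1/n)$.

For a triple lying in group $l$, the mean of $w_{ij}(a)Y_{ij}$ is $\ell_k(\alpha_l;a)^2Q_{ij}(\alpha_l-\alpha_k)$, which is $O(b\|a-\alpha\|^2)$. For a triple with a switch, the mean is Lipschitz in $a$ with constant $O(b)$. Thus

$$\hat S(\tilde\alpha)-\hat S(\alpha)=O_P\big(\|e\|^2+b\varphi\|e\|+n^{-1/2}\|e\|\big)=o_P(n^{-1/2}).$$

Similarly, $\hat\Gamma(\tilde\alpha)=\omega_k^2\Gamma^*+O_P(\|e\|+b\varphi+n^{-1/2})$.

*Step 2: the mean of $\hat S(\alpha)$.* The three cases in the proof of Lemma A.2(ii) show that $w_{ij}(\alpha)Y_{ij}$ has mean zero if the triple contains at most one switch. Hence $E\hat S(\alpha)=O(b\eta_{3b})=o(n^{-1/2})$. Also $ES^*=0$.

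*Step 3: the variance of $\hat S(\alpha)-\omega_k^2S^*$.* There are three kinds of triples.

- For a triple in $\mathcal T$, both $w_{ij}(\alpha)-\omega_k^2$ and $Y_{ij}$ have zero constant term. Hence $|(w_{ij}(\alpha)-\omega_k^2)Y_{ij}|^2=O(b^{-1}\cdot b)=O(1)$.
- For a triple lying in another group, both factors of $w_{ij}(\alpha)$ have zero constant term. Hence $|w_{ij}(\alpha)Y_{ij}|^2=O(b^{-2}\cdot b^2)=O(1)$.
- For a triple with a switch, we use (A.7).

By (A.2), the variance is $O\big(n^{-1}(b^{-1}+b\varphi)\big)=o(n^{-1})$. Steps 1–3 give $\hat S(\tilde\alpha)=\omega_k^2S^*+o_P(n^{-1/2})$.

*Step 4: comparison with the oracle.* By A3(i)–(ii) and $b\varphi\to0$, all but $o(n)$ observations lie in the central block of a regular triple without a switch.

Intersect the spells with the blocks, treating the leftover dates of each individual as one more block, and call the resulting sets *cells*. By Jensen's inequality, the sum over $(i,t)$ of the squared spell means of $x_{it}-\bar x_i$ is at most the corresponding sum of squared cell means. The cells are full blocks except on at most $b\varphi n+Nb=o(n)$ observations. By A3(iii), both sums are therefore $o(n)$.

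Let $\tilde x^*_{it}$ equal $\tilde x_{it}$ on the central blocks of $\mathcal T$ and zero elsewhere. The last two paragraphs show that

$$\frac1n\sum_{i,t}\big\|\tilde x^*_{it}-\ddot x_{it}\mathbf 1\{g_{it}=k\}\big\|^2\to0.$$

Put $\bar\Gamma=n^{-1}\sum_{g_{it}=k}\ddot x_{it}\ddot x_{it}'$ and $\bar S=n^{-1}\sum_{g_{it}=k}\ddot x_{it}u_{it}$. It follows that $\Gamma^*-\bar\Gamma\to0$ and $S^*-\bar S=o_P(n^{-1/2})$.

On a regular block, $Q_{ij}$ is a Schur complement of $S(B_j)$, so $\lambda_{\min}(Q_{ij})\ge\kappa b$. By A2(ii), group $k$ contains a non-vanishing fraction of the observations. Hence $\lambda_{\min}(\Gamma^*)\ge c$ and $\lambda_{\min}(\bar\Gamma)\ge c$ for large $n$. Since $\bar\alpha_k-\alpha_k=\bar\Gamma^{-1}\bar S$ and $\bar S=O_P(n^{-1/2})$, the theorem follows. ∎

**Proof of Theorem 2.3.** The bound (A.5) holds for each $K'\le\bar K$. Since $G^c(\alpha)=0$, we have $q(K)=O_P(n^{-1/2}+\eta_{L_0})=o_P(c_n)$.

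Inequality (A.3) uses only $A$ and $D(\Pi_a)$, and its proof applies to lists of any length $K'\le\bar K$. If $K'<K$, some $\alpha_k$ is at least $\underline c/2$ away from every $a_j$. Hence $\inf_a\|G^c(a)\|\ge c$, and $q(K')\ge c-o_P(1)$. ∎

## B Proofs of the Results in Section 3

Let $\Delta=1/(2K\bar c)$, let $\iota$ be the first coordinate vector of $\mathbb R^p$, and put $\alpha^*_k=k\Delta\iota$. For $\zeta\in[0,1/8]$, define $\alpha^\zeta$ by

$$\alpha_1^\zeta=(1-\zeta)\alpha^*_1+\zeta\alpha^*_2,\qquad\alpha_2^\zeta=\zeta\alpha^*_1+(1-\zeta)\alpha^*_2,\qquad\alpha^\zeta_k=\alpha^*_k\ \ (k\ge3).$$

Then $\rho(\alpha^*,\alpha^\zeta)=\zeta\Delta$. In all the examples below the intercepts are zero and individuals are independent. Assumption B1(iii) ensures that the bounds on slopes, separation, group probabilities and fourth moments are met.

**Lemma B.1** *Each of the following classes contains two structures with the same distribution of the data:*

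*(i) $\mathcal E_\varepsilon$, with slopes $\alpha^*$ and $\alpha^\zeta$, where $\zeta=\varepsilon^2/16$;*

*(ii) $\mathcal F_\varepsilon$, with slopes $\alpha^*$ and $\alpha^\zeta$, where $\zeta=\varepsilon/8$;*

*(iii) $\mathcal S_L$ for $L\le2K-2$, with slopes at distance $\Delta$.*

**Proof.** In (i) and (ii) we may assume $\varepsilon>0$. Draw an initial label uniformly from $\{1,\dots,K\}$. Labels $k\ge3$ are permanent in both structures. Otherwise the label starts a symmetric Markov chain $\xi_t$ on $\{1,2\}$. Let the $v_t$ be i.i.d. with density $e^{-|v|}/2$, independent of all labels. Every group then has probability $1/K$ at each date.

(i) Let $\xi_t$ switch with probability $\varepsilon/4$. Obtain $g^*_t$ by flipping $\xi_t$ independently at each date with probability $\zeta$, and let $y_t=x_t'\alpha^*_{g^*_t}+v_t$.

The first structure has membership $\xi_t$ and slopes $\alpha^\zeta$. Its errors are $x_t'(\alpha^*_{g_t^*}-\alpha^\zeta_{\xi_t})+v_t$. Given the path of $\xi$, they are independent with mean zero. Its hazard is $\varepsilon/4$.

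The second structure has membership $g_t^*$, slopes $\alpha^*$ and errors $v_t$, so (E) holds. To verify (H), note that given $g^*_1,\dots,g^*_{t-2}$, each value of $\xi_{t-1}$ has probability at least $\varepsilon/4$. By Bayes' rule, given $g^*_1,\dots,g^*_{t-1}$, the probability of a flip at $t-1$ is at most $\zeta/\{(1-\zeta)\varepsilon/4\}$. A switch of $g^*$ at $t$ requires a flip at $t-1$, a flip at $t$, or a switch of $\xi$. The hazard is therefore at most

$$\frac{4\zeta}{(1-\zeta)\varepsilon}+\zeta+\frac\varepsilon4\le\varepsilon.$$

(ii) Let $\xi_0,\xi_1,\dots$ switch with probability $\zeta$, and let $y_t=x_t'\alpha^*_{\xi_t}+v_t$. The first structure has membership $\xi_t$, slopes $\alpha^*$ and errors $v_t$.

The second structure has membership $g_t=\xi_{t-1}$ and slopes $\alpha^\zeta$. It satisfies (F), because

$$E(y_t\mid\xi_0,\dots,\xi_{t-1},y_1,\dots,y_{t-1})=x_t'\alpha^\zeta_{\xi_{t-1}}.$$

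Its hazard at $t+1$ is $P(\xi_t\ne\xi_{t-1}\mid\xi_0,\dots,\xi_{t-1},y_1,\dots,y_t)$. Since $|x_t'(\alpha_1^*-\alpha_2^*)|\le1$, the likelihood ratio of $y_t$ between the two states is at most $\exp(1)$. The hazard is therefore at most $\exp(1)\,\zeta/(1-\zeta)\le\varepsilon$.

(iii) Give the slope $j\Delta\iota$ the weight $2^{2-2K}\binom{2K-1}{j}$ for $j=0,\dots,2K-1$. The even values of $j$ define one probability distribution with $K$ atoms, and the odd values define another. The two distributions give the same mean to every polynomial in $j$ of degree at most $2K-2$, because the finite difference of order $2K-1$ annihilates such polynomials.

Cut the dates into stretches of length $L$, the last possibly shorter. On each stretch draw a slope $\beta$ independently from one of the two distributions. Given the slopes, let the $y_t\in\{-2,2\}$ be independent with means $x_t'\beta$. Both structures belong to $\mathcal S_L$. The probability of any outcome on a stretch is a polynomial in $j$ of degree at most $L$. The two structures therefore give the data the same distribution. ∎

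**Proof of Theorem 3.1.**

*Lower bounds.* If two structures in a class give the data the same distribution, then $R$ is at least half the distance between their slopes. Lemma B.1 thus gives the terms $\varepsilon^2$, $\varepsilon$ and $c$.

All the classes contain the structure with permanent, uniformly drawn groups, standard normal errors and slopes $\alpha^*$. They also contain the structure in which $\alpha_1^*$ is shifted by $c'n^{-1/2}\iota$, for small $c'$. The Kullback–Leibler divergence between the two is at most $(c'\bar c)^2/2$. For small $c'$, Pinsker's inequality bounds their total variation distance by $1/3$. Hence $R\ge c'n^{-1/2}/2$.

*Upper bounds under (E).* Consider the fraction of windows that are regular and have their middle date in group $k$. It is an average of $N$ independent variables in $[0,1]$, and its mean is at least $\underline c^2$. By Hoeffding's inequality, A2(ii) holds with $\underline c^2/2$ in place of $\underline c$, except with probability $Ke^{-cN}$. Choose $N_0$ to make this at most $1/8$.

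Under (H), the probability of switches at two given dates is at most $\varepsilon^2$. Hence

$$E\varphi\le\varepsilon,\qquad E\eta_L\le L\varepsilon^2.\tag{B.1}$$

In $\mathcal S_L$ with $L\ge L_0$ we have $\eta_{L_0}=0$. Apply Theorem 2.1(i) conditionally on the paths, and then Markov's inequality. This gives the upper bounds in (i) and (iii).

*Upper bound under (F).* Consider a regular window with first date $t_0$, and let $\theta_{t_0}$ be the coefficient at that date. Let $\psi^*(a)$ be $\psi(a)$ computed from the artificial outcomes $y_t^*=z_t'\theta_{t_0}+u_t$. The two statistics agree unless the window contains a switch. Both are multi-affine in their outcomes, so

$$E\sup_a\|\psi(a)-\psi^*(a)\|\le C\sum_\tau E\Big[\mathbf 1\{\text{switch at }\tau\}\prod_{t}(1+|u_t|)\Big]\le C\varepsilon.$$

Here $\tau$ and $t$ range over the window. The last inequality follows by conditioning backward in time, using (F) and (H).

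Given $\mathcal H_{t_0-1}$ and $(g_{t_0},\mu_{t_0})$, the statistic $\psi^*(a)$ has bounded variance. Its conditional mean is that of a window lying entirely in group $g_{t_0}$. Let $G^c(a)$ be $M^{-1}$ times the sum of these conditional means. The centered statistics are uncorrelated across individuals, and also across windows of one individual that start at least $W$ dates apart. Applying this to each coefficient of the polynomials in $a$ gives

$$E\sup_a\|G(a)-G^c(a)\|\le C(n^{-1/2}+\varepsilon).$$

As before, except with probability $Ke^{-cN}$, each group occupies the first date of at least $\underline c^2M/2$ regular windows. On this event Lemma A.3 applies to $G^c$. Inequality (A.6) and Markov's inequality complete the proof. ∎

**Proof of Theorem 3.2.**

*Sufficiency.* If $n\varepsilon^4\to0$, there is a sequence $b$ as in the statement, and any such sequence has $b\varepsilon\to0$. By (B.1), there is a nonrandom $\delta_n\to0$ such that

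$$b\varphi+\sqrt n\,b\,\eta_{3b}\le\delta_n$$

with probability approaching one, uniformly over $\mathcal E_\varepsilon$. As in the preceding proof, A2(ii) holds with constant $\underline c^2/2$, also uniformly with probability approaching one. Theorem 2.2 applies to every sequence of paths and conditional error distributions with these properties. Applying it conditionally on the paths gives the uniform conclusion.

*Necessity.* Suppose that $\varepsilon\ge c_1n^{-1/4}$ along a subsequence, for some $c_1>0$. The classes increase with $\varepsilon$, so we may take $\varepsilon=c_1n^{-1/4}$. Consider the two structures in Lemma B.1(i), for which $\zeta=c_1^2n^{-1/2}/16$.

Choose $b$ satisfying A3(i) with $b\varepsilon\to0$. Step 4 of the proof of Theorem 2.2 shows that, under either structure, every matrix $\bar\Gamma$ has eigenvalues in $[c,C]$ with probability approaching one. Given the memberships, the errors are independent, with variances at least $2$ and bounded fourth moments. By Lyapunov's theorem, the first coordinate of $\bar\alpha_1$ is conditionally asymptotically normal. It is centered at its true value and has variance between $c/n$ and $C/n$.

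Suppose that $\check\alpha$ has the stated property, and let $X$ be the smallest first coordinate among its $K$ vectors. Under both structures, $X$ differs from the first coordinate of $\bar\alpha_1$ by $o_P(n^{-1/2})$.

Under the structure with slopes $\alpha^\zeta$, the center is $(1+\zeta)\Delta$, so $P(X\le(1+\zeta)\Delta)\to1/2$. Under the structure with slopes $\alpha^*$, the center is $\Delta$. Since $\sqrt n\,\zeta\Delta$ is a positive constant, the same probability then has lower limit strictly above $1/2$. But $X$ has the same distribution under both structures, a contradiction. ∎
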